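\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\fsd}{\succcurlyeq_{\rm fsd}}
\newcommand{\Dir}{{\rm Dirichlet}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimism Without a Union Bound:\\
Gaussian Dominance for Any Number of Dirichlet Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning a value that depends on many unknown categorical distributions, such as the transition laws of a Markov decision process (MDP).
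For a sum of means, we show that one standard Gaussian bounds the uncertainty in all of them, with no error term, for any number of distributions, outcomes and samples.
This holds under the Dirichlet posterior once each distribution receives half an ideal observation.
With a similar correction it holds under repeated sampling, which gives a finite-sample Wilks theorem.
For any discounted MDP, we show that likelihood-penalized planning with one extra observation per state-action pair bounds the optimal value at confidence $1-\delta$.
The only penalty is $\log(1/\delta)$, whatever the number of states and actions, the discount and the fixed sample sizes.
\end{abstract}

\section{Introduction}

Consider $m$ arms, each with $S$ outcomes.
Arm $k$ has an unknown distribution $p_k$ and known values $v_{k1}\le\dots\le v_{kS}$, and we wish to learn
$$f(p)=\sum_{k=1}^m p_k^\top v_k .$$
This could be the gap between two treatments, the value of a policy over $m$ contexts, or one stage of an MDP with $m$ state-action pairs.
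In a Gaussian model with standard errors $\sigma_k$, the error in $f$ is one Gaussian of scale $(\sum_k\sigma_k^2)^{1/2}$.
Separate confidence sets for the arms instead give $\sum_k\sigma_k$, multiplied by the cost of a union bound.
\citet{ovr17b} argued that this loss is why optimistic algorithms trail posterior sampling.

We show that categorical models need not pay it.
Theorem \ref{thm: post} places the Dirichlet posterior of $f$ above a single transformed Gaussian in first order stochastic dominance.
Theorem \ref{thm: wilks} shows that the same Gaussian gives valid confidence bounds for every true $p$.
Theorem \ref{thm: mdp} gives a confidence bound for the nonlinear value of an MDP with cycles.
The radii and penalties in these bounds do not depend on $m$ or $S$.

Our starting point is the second order comparison of one Dirichlet mean with a Gaussian by \citet{ovr17a}.
For one arm, Gaussian tail bounds go back to \citet{ad84} and \citet{zs13} when $S=2$.
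\citet{t22} and \citet{b23} treat general $S$; the latter lose factors $1\pm\varepsilon$ and need weight of order $\varepsilon^{-2}$ on the extreme outcomes.
Under repeated sampling from one arm, the normal calibration of \citet{o88} is asymptotic, and the weaker tail $e^{-z^2/2}$ is valid at every sample size \citep{zd26}.
\citet{vt26} proved the conjecture of \citet{g05} that one ideal observation makes the posterior quantile a valid bound; see also \citet{m26}.
\citet{f15} conjectured the analogue for two binomial samples.
In MDPs, likelihood-based bounds are an old idea \citep{kb82}, but the finite-sample guarantees we know of pay for every state-action pair or for the complexity of a function class \citep{f10,d20,l23}.
Our proofs do not use these results.

\section{Stochastic dominance and likelihood quantiles}

Throughout, $Z\sim N(0,1)$ has CDF $\Phi$, and $\tail=1-\Phi$.
We write $X\fsd Y$ if $\Prob(X>x)\ge\Prob(Y>x)$ for every $x$.
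A \emph{model} is an $m\times S$ array whose rows are probability vectors.
A \emph{weight} is a nonnegative $m\times S$ array $\alpha$ with positive row sums $|\alpha_k|$.
Under $\Dir(\alpha)$ the rows are independent, and outcomes of weight zero get probability zero.
The arrays $e^+$ and $e^-$ have a single one in each row, at outcome $S$ and outcome $1$ respectively.

\begin{definition}[Likelihood quantile]
For a weight $\alpha$ let $\hat p_{ki}=\alpha_{ki}/|\alpha_k|$ and
$D_\alpha(q)=\sum_{k,i}\alpha_{ki}\log(\hat p_{ki}/q_{ki})$.
We define
$$Q_\alpha(z)=\begin{cases}
\max\{f(q): 2D_\alpha(q)\le z^2\}, & z\ge0,\\
\min\{f(q): 2D_\alpha(q)\le z^2\}, & z\le0.
\end{cases}$$
\end{definition}

All $m$ arms share the one budget $z^2$.
The function $Q_\alpha$ is nondecreasing and nearly affine, so $Q_\alpha(Z)$ is nearly a Gaussian with the pooled variance.

\begin{proposition}[Likelihood quantiles are nearly affine]
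\label{prop: affine}
Let $\mu=f(\hat p)$, $\sigma^2=\sum_k{\rm Var}_{\hat p_k}(v_k)/|\alpha_k|$ and $\epsilon=\max_k(v_{kS}-v_{k1})/|\alpha_k|$.
Then $|Q_\alpha(z)-\mu-\sigma z|\le\epsilon z^2/2$ for all $z$.
\end{proposition}

\begin{proof}
By symmetry take $z>0$, and assume $\epsilon>0$.
Let $u_{ki}=(v_{ki}-\hat p_k^\top v_k)/|\alpha_k|$.
For $0<\lambda<1/\epsilon$, the series for the logarithm gives
$$-\sum_{k,i}\alpha_{ki}\log(1\pm\lambda u_{ki})\le\Lambda:=\frac{\lambda^2\sigma^2}{2(1-\lambda\epsilon)}.$$
Applying $\log x\le x-1$ to $x=q_{ki}(1-\lambda u_{ki})/\hat p_{ki}$ and summing with weights $\alpha_{ki}$ gives $\lambda(f(q)-\mu)\le D_\alpha(q)+\Lambda$.
The upper bound follows as $1/\lambda\downarrow\epsilon+\sigma/z$.
The lower bound is trivial if $\sigma=0$.
Otherwise choose $\lambda$ with $\Lambda=z^2/2$ and let $q_{ki}=\hat p_{ki}(1+\lambda u_{ki})$.
Then $2D_\alpha(q)\le z^2$ and
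$f(q)-\mu=\lambda\sigma^2=(\sigma^2z^2+\epsilon^2z^4/4)^{1/2}-\epsilon z^2/2$.
\end{proof}

\section{Gaussian-Dirichlet dominance for many arms}

The first result concerns the posterior.
It holds for every weight, and so for any data, however they were gathered.

\begin{theorem}[One Gaussian vs many Dirichlets]
\label{thm: post}
For any weight $\alpha$, let $P^\pm\sim\Dir(\alpha+\frac12e^\pm)$.
Then
$$f(P^+)\ \fsd\ Q_\alpha(Z)\ \fsd\ f(P^-).$$
\end{theorem}

From now on $N$ is an array of counts with independent rows $N_k\sim{\rm Multinomial}(n_k,p_k)$, where the sizes $n_k\ge0$ are fixed.
The set $\Nc(N)$ contains $N$ and every array obtained by changing one observation, in one arm, to outcome $S$.
We write $\Pi_\alpha(z)$ for the $\Phi(z)$-quantile of $f(P)$ under $P\sim\Dir(\alpha)$.

\begin{theorem}[Finite-sample Wilks theorem]
\label{thm: wilks}
For every model $p$,
\begin{align}
\Prob\Big(f(p)>\max_{M\in\Nc(N)}Q_{M+e^+}(z)\Big)&\le\tail(z)\qquad\text{for all }z\ge0,\label{eq: wilks}\\
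\Prob\Big(f(p)>\max_{M\in\Nc(N)}\Pi_{M+e^+}(z)\Big)&\le\tail(z)\qquad\text{for all }z\in\Real.\label{eq: credible}
\end{align}
\end{theorem}

In words, we add one ideal observation to each arm and improve one observation in the whole data set.
The likelihood bound and the posterior quantile then both keep their nominal level.
Nothing depends on $S$, so rounding to ever finer grids extends the theorem to arbitrary distributions on bounded intervals.

\begin{corollary}[Pooled normal bound]
Compute $\mu,\sigma,\epsilon$ as in Proposition \ref{prop: affine} from $\alpha=N+e^+$.
For $z\ge0$, with probability at least $\Phi(z)$,
$$f(p)\le\mu+z\sigma+\epsilon\,(1+z+z^2/2).$$
\end{corollary}

\begin{proof}
Divide each observation of arm $k$ by $|\alpha_k|$.
Then $\mu$ is their total, and $\sigma$ is their Euclidean norm after centering within arms.
Changing one observation moves each by at most $\epsilon$.
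Now combine \eqref{eq: wilks} with Proposition \ref{prop: affine}.
\end{proof}

\begin{example}[The corrections are needed]
The weight $\frac12$ in Theorem \ref{thm: post} cannot be reduced.
In \eqref{eq: wilks}, neither $e^+$ nor the changed observation can be omitted.
\end{example}

\begin{proof}
Take one arm with $\alpha=(n,0)$ and $v=(0,n)$, and add weight $a\in(0,\frac12)$.
As $n\to\infty$, $Q_\alpha(z)\to z^2/2$ for $z>0$, and $f(P^+)$ tends to ${\rm Gamma}(a,1)$.
Its tail at $z^2/2$ has order $z^{2a-2}e^{-z^2/2}=o(\tail(z))$.

Next toss $m$ fair coins once each.
Without $e^+$ the bound is at most the number of heads plus $1+z^2/2$, so its failure probability tends to $\frac12$ as $m\to\infty$.

Finally toss one coin $n$ times, with probability $0.9/n$ of tails, and let $z=0$.
Without the changed observation, one tail makes the bound fail for large $n$.
This has limiting probability $1-e^{-0.9}>\frac12$.
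\end{proof}

\section{Optimism in Markov decision processes}

In a finite MDP the arms are the state-action pairs, and an outcome is a reward in $[0,1]$ together with a next state.
We write $V^\pi(q)$ and $V^*(q)$ for the value of policy $\pi$ and the optimal value in model $q$, from a fixed initial distribution.

First suppose that there are $H$ stages, each with its own arms.
At stage $h$, let outcome $S$ be an artificial one that pays $H-h+1$ and ends the episode.
Optimism then costs one Gaussian per stage, however many states and actions there are.

\begin{corollary}[One Gaussian per stage]
\label{cor: stage}
Fix any model $p$.
\begin{enumerate}
\item If $P\sim\Dir(\alpha+\frac12e^+)$ and $D_h$ is the part of $D_\alpha(p)$ from stage $h$, then
$\Prob(V^*(P)\ge V^*(p))\ge\prod_h\tail(\sqrt{2D_h})$.
\item Let $\Delta$ be the least value of $2D_{M+e^+}(q)$ over models with $V^*(q)\ge V^*(p)$ and arrays $M$ obtained from $N$ by changing at most one observation per stage to outcome $S$.
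Then $\sum_{h=1}^H\max(Z_h,0)^2\fsd\Delta$ for independent standard Gaussians $Z_h$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\pi$ be optimal for $p$, and replace the stages $p^h$ by stages $q^h$ in the order $h=1,\dots,H$.
Step $h$ changes $V^\pi$ by $f_h(q^h)-f_h(p^h)$, where $f_h$ is linear.
It values an outcome at the probability of reaching its arm, times its reward plus its continuation value under $p$.
So outcome $S$ is best, and $f_h$ depends on $q$ only through $q^1,\dots,q^{h-1}$.

For the first claim take $q=P$.
By Theorem \ref{thm: post}, step $h$ is nonnegative with conditional probability at least $\tail(\sqrt{2D_h})$.
For the second, choose $q^h$ and the changed observation to minimize the contribution $\Delta_h$ of stage $h$ to $2D_{M+e^+}(q)$, subject to $f_h(q^h)\ge f_h(p^h)$.
By \eqref{eq: wilks}, $\max(Z,0)^2\fsd\Delta_h$ conditionally on the earlier stages.
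It remains to note that $\Delta\le\sum_h\Delta_h$.
\end{proof}

Our last theorem removes the dependence on the horizon and allows states to be revisited.

\begin{definition}[Row-fractional function]
A continuous function $F$ of a model is row-fractional if, whenever all rows but one are fixed, it has the form $q_k^\top A/q_k^\top B$ in the remaining row, with every entry of $B$ positive.
\end{definition}

Let $\Ec$ be the set of arrays with a single one in each row and zeros elsewhere.
No artificial outcome is needed here.

\begin{theorem}[Optimism without a union bound]
\label{thm: mdp}
Let $F$ be row-fractional and let
$$F^\sharp(N)=\max_{e\in\Ec}\ \max_q\ \{F(q)-D_{N+e}(q)\}.$$
Then $\Exp\exp\{F(p)-F^\sharp(N)\}\le1$ for every model $p$.
\end{theorem}

\begin{corollary}[Discounted MDPs]
\label{cor: disc}
In a finite MDP with discount $\gamma<1$, let $V$ be $V^*$, or $\pm V^\pi$ for a stationary policy $\pi$.
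For any $s>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq: disc}
V(p)\le\max_{e\in\Ec}\ \max_q\ \Big\{V(q)+\frac{\log(1/\delta)-D_{N+e}(q)}{s}\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Each arm enters only one equation of the Bellman system for $\pi$, and does so affinely.
The determinant of that system is positive for every model.
By Cramer's rule $\pm sV^\pi$ is row-fractional, so Theorem \ref{thm: mdp} and Markov's inequality apply.
For $V^*$, use a policy that is optimal for $p$.
\end{proof}

This bound has the pooled Gaussian width.
Fix the MDP, let $V=V^\pi$, and let every $n_k$ have order $n$ and $s$ have order $\sqrt n$.
Pinsker's inequality puts the maximizer within $O(n^{-1/2})$ of the empirical model $\hat p$, where $V$ is linear up to $O(1/n)$.
By Proposition \ref{prop: affine}, the right side of \eqref{eq: disc} is then
$V(\hat p)+s\sigma^2/2+\log(1/\delta)/s+O(1/n)$,
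where $\sigma^2$ is the delta-method variance.
At the best $s$ the width is $\sigma\sqrt{2\log(1/\delta)}$.

Some limits should be noted.
The parameter $s$ must be fixed in advance, although choosing among $J$ values only replaces $\delta$ by $\delta/J$.
We have not proved the exact tail $\tail(z)$ for general MDPs, and we make no claim that \eqref{eq: disc} can be computed efficiently.
Theorems \ref{thm: wilks} and \ref{thm: mdp} do not cover adaptively chosen sample sizes.

\section{Proof of Theorem \ref{thm: post}}

We split each Dirichlet row into independent Beta variables, starting from the worst outcome.
The half observation on the best outcome then counts as half a success in \emph{every} one of them.
The function $f$ is convex in their logarithms, so it lies above a linear function of these.
We compare that linear function with a convolution of Gamma distributions, and the convolution with a Gaussian.
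Since Gamma convolutions are closed under independent sums, $m$ and $S$ drop out.
In this section and the next we may assume that $f$ is not constant.

\subsection{Beta vs Dirichlet}

For a model $q$ with all $q_{kS}>0$, let $\bar q_{ki}=\sum_{l\ge i}q_{kl}$.
We use the coordinates $t_j=\log(\bar q_{ki}/\bar q_{k,i+1})\ge0$, indexed by $j=(k,i)$ with $i<S$.
In these coordinates
$$f(t)=\sum_k\Big(v_{k1}+\sum_{i<S}(v_{k,i+1}-v_{ki})\,e^{-t_{k1}-\dots-t_{ki}}\Big)$$
is convex.
For any $t^*$, the vector $w=-\nabla f(t^*)$ is nonzero and satisfies
\begin{equation}
\label{eq: tangent}
w_{k1}\ge\dots\ge w_{k,S-1}\ge0,
\qquad
w^\top t\le w^\top t^*\ \Longrightarrow\ f(t)\ge f(t^*).
\end{equation}

\begin{lemma}[Beta decomposition]
\label{lem: beta}
Let $\alpha$ be a weight with all $\alpha_{kS}>0$.
For $j=(k,i)$ put $a_j=\sum_{l>i}\alpha_{kl}$ and $b_j=\alpha_{ki}$.
Under $\Dir(\alpha)$ the variables $e^{-t_j}$ are independent ${\rm Beta}(a_j,b_j)$.
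For $w\ge0$, and $s$ such that all $a_j+sw_j>0$, define
\begin{equation}
\label{eq: G}
G(s)=\sum_j\int_{a_j}^{a_j+b_j}\log\Big(1+\frac{sw_j}{u}\Big)du,
\qquad
t_j(s)=\log\Big(1+\frac{b_j}{a_j+sw_j}\Big).
\end{equation}
Then $D_\alpha$ is convex in $t$, the point $t(s)$ minimizes $D_\alpha(t)+s\,w^\top t$, and
$$w^\top t(s)=G'(s),\qquad D_\alpha(t(s))=G(s)-sG'(s).$$
\end{lemma}

\begin{proof}
The first claim is the stick-breaking property \citep{cm69}, where ${\rm Beta}(a,0)$ is the point mass at one.
By the chain rule for relative entropy,
\begin{equation}
\label{eq: chain}
D_\alpha(t)=\sum_j d_{a_j,b_j}(e^{-t_j}),\qquad
d_{a,b}(\theta)=a\log\frac{a}{(a+b)\theta}+b\log\frac{b}{(a+b)(1-\theta)}.
\end{equation}
Thus $\partial D_\alpha/\partial t_j=a_j-b_j/(e^{t_j}-1)$, which is nondecreasing.
It equals $-sw_j$ at $t_j(s)$ if $b_j>0$.
If $b_j=0$, the minimizer is $t_j(s)=0$.
Differentiating \eqref{eq: G} gives $G'=w^\top t(s)$.
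Both sides of the last identity vanish at $s=0$ and have derivative $-sG''(s)$.
\end{proof}

\subsection{Gamma vs Beta}

\begin{lemma}[Half a success]
\label{lem: half}
Let $a,b>0$ and $B\sim{\rm Beta}(a+\frac12,b)$.
There is a random variable $T\fsd-\log B$ with
$-\log\Exp e^{-sT}=\int_a^{a+b}\log(1+s/u)\,du$.
\end{lemma}

\begin{proof}
Gauss's integral for the digamma function and Frullani's integral give, for $s\ge0$,
\begin{align*}
-\log\Exp B^s&=\int_0^\infty(1-e^{-sx})\,\frac{e^{-ax}(1-e^{-bx})}{2x\sinh(x/2)}\,dx,\\
\int_a^{a+b}\log(1+s/u)\,du&=\int_0^\infty(1-e^{-sx})\,\frac{e^{-ax}(1-e^{-bx})}{x^2}\,dx.
\end{align*}
Since $2\sinh(x/2)\ge x$, the second L\'evy density is at least the first.
Their difference defines a nonnegative infinitely divisible variable, which we add independently to $-\log B$.
\end{proof}

\subsection{Gaussian vs Gamma}

The next lemma concerns generalized Gamma convolutions \citep{b92}.
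The case of a single Gamma distribution appears in \citet{h14}.
We use the path of steepest descent familiar from saddlepoint approximations \citep{d54}, and prove an exact inequality along it.

\begin{lemma}[Gaussian vs Gamma dominance]
\label{lem: gamma}
Let $U$ be a finite nonzero measure with compact support in $(0,\infty)$, and let $u_0$ be the least point of its support.
Let $T\ge0$ satisfy $-\log\Exp e^{-sT}=G(s)=\int\log(1+s/u)\,U(du)$.
For $\hat s>-u_0$ put $y=G'(\hat s)$ and $r=\sgn(\hat s)\sqrt{2(G(\hat s)-\hat sy)}$.
Then $\Prob(T\le y)\ge\tail(r)$.
\end{lemma}

\begin{proof}
Let $|U|$ be the mass of $U$, and let $g(\zeta)=G(\zeta)-y\zeta$.
This function is analytic off $(-\infty,-u_0]$.
On $(-u_0,\infty)$ it is strictly concave, with $g(0)=0$ and maximum $g(\hat s)=r^2/2$.
By Laplace inversion,
\begin{equation}
\label{eq: invert}
\Prob(T\le y)=\frac1\pi\,{\rm Im}\int_1^{1+i\infty}e^{-g(\zeta)}\frac{d\zeta}{\zeta}.
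\end{equation}
The integrand is $O(|\zeta|^{-1-|U|})$ at infinity in ${\rm Re}\,\zeta\le1$.
In particular \eqref{eq: invert} is continuous in $y$, so we may assume $\hat s\ne0$.

For $\eta>0$, the function
${\rm Im}\,g(x+i\eta)=\int\arg(u+x+i\eta)\,U(du)-y\eta$
has negative derivative ${\rm Im}\,g'$ in $x$, and falls from $\pi|U|-y\eta$ to $-y\eta$.
For $0<\eta<\pi|U|/y$ it therefore has one zero $x(\eta)$, which is smooth in $\eta$.
At the upper end of this range $x(\eta)\to-\infty$.
As $\eta\to0$ we have $x(\eta)\to\hat s$, because ${\rm Im}\,g(x+i\eta)/\eta\to g'(x)$ for $x>-u_0$.
On the curve $\zeta=x(\eta)+i\eta$, the value $\ell=g(\zeta)$ is real and $d\ell/d\eta=-|g'|^2/{\rm Im}\,g'>0$.
So $\ell$ rises from $r^2/2$ to $\infty$.
Let $\theta(\ell)=\arg\zeta$ on the curve, and let $\theta(\ell)=\arg\hat s\in\{0,\pi\}$ for $0<\ell\le r^2/2$.

Deform the path in \eqref{eq: invert} to run from $1$ to $\hat s$ along the real axis, passing above the pole if $\hat s<0$, and then along the curve.
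The decay of the integrand permits this.
Integrating by parts,
$$\Prob(T\le y)=\Ind\{\hat s<0\}+\frac1\pi\int_{r^2/2}^\infty e^{-\ell}\,d\theta(\ell)
=\frac1\pi\int_0^\infty\theta(\ell)\,e^{-\ell}\,d\ell.$$
Polar coordinates for a planar Gaussian give the same formula for $\tail(r)$, with $\theta(\ell)$ replaced by $\arccos(r/\sqrt{2\ell})$ for $\ell>r^2/2$.
It is therefore enough to prove that on the curve
\begin{equation}
\label{eq: angle}
\cos\theta\le r/\sqrt{2\ell}.
\end{equation}

We have $G(\zeta)=\int_{u_0}^\infty(\frac1u-\frac1{u+\zeta})\,U((0,u])\,du$.
For real $\xi>-u_0$, take the second divided difference of $g$ at $\xi,\zeta,\bar\zeta$.
Since $g(\zeta)=g(\bar\zeta)=\ell$, this gives
$$\ell-g(\xi)=|\xi-\zeta|^2J(\xi),\qquad
J(\xi)=\int_{u_0}^\infty\frac{U((0,u])}{(u+\xi)\,|u+\zeta|^2}\,du.$$
The function $J$ is decreasing, and $\ell=|\zeta|^2J(0)$.

Suppose that $r>0$.
If $x={\rm Re}\,\zeta\le0$ then \eqref{eq: angle} is clear.
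Otherwise
$$\ell-r^2/2\le\ell-g(x)=\eta^2J(x)\le\eta^2J(0)=\ell\sin^2\theta,$$
which gives \eqref{eq: angle}.

Suppose that $r<0$.
Taking $\xi=\hat s$ gives $\ell-r^2/2\ge\ell\,|\hat s-\zeta|^2/|\zeta|^2$.
This forces $|\hat s-\zeta|<|\zeta|$, so $\cos\theta<0$.
As $|\hat s-\zeta|\ge\eta$, it also gives $\ell\cos^2\theta\ge r^2/2$.
These two facts give \eqref{eq: angle}.
\end{proof}

\subsection{Gaussian vs Dirichlet}

Since $Q_\alpha$ is nondecreasing, the first relation in Theorem \ref{thm: post} follows from
\begin{equation}
\label{eq: goal}
\Prob\big(f(P^+)\ge Q_\alpha(z)\big)\ge\tail(z)\qquad\text{for all }z.
\end{equation}
The second relation is the first applied to $-f$, with the outcomes in reverse order.

Suppose that all $\alpha_{ki}>0$.
Let $t^*$ attain $Q_\alpha(z)$ in the compact convex set $\{2D_\alpha\le z^2\}$, and let $w=-\nabla f(t^*)$.
At both ends of the range of $s$ in \eqref{eq: G} we have $D_\alpha(t(s))\to\infty$.
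So there is an $s$ with the sign of $z$ such that $2D_\alpha(t(s))=z^2$.
We claim that $w^\top t(s)\le w^\top t^*$.
For $z>0$ this holds because $t(s)$ minimizes $D_\alpha+s\,w^\top t$.
For $z\le0$ it is the first order condition for $t^*$ to minimize $f$ over a convex set containing $t(s)$.

Under $P^+$ the variables $e^{-t_j}$ are independent ${\rm Beta}(a_j+\frac12,b_j)$.
By Lemma \ref{lem: half}, $T\fsd w^\top t(P^+)$ for a variable $T$ whose Laplace exponent is the function $G$ in \eqref{eq: G}.
This $G$ has the form required in Lemma \ref{lem: gamma}.
Using \eqref{eq: tangent} and Lemma \ref{lem: beta},
$$\Prob\big(f(P^+)\ge f(t^*)\big)\ge\Prob\big(w^\top t(P^+)\le w^\top t(s)\big)\ge\Prob\big(T\le G'(s)\big)\ge\tail(z).$$

For general $\alpha$, add $\varepsilon$ to every entry and let $\varepsilon\downarrow0$.
The laws of $P^+$ converge weakly, and $\liminf Q_{\alpha+\varepsilon}(z)\ge Q_\alpha(z)$.
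For $z\le0$ the latter follows from the joint lower semicontinuity of $D_\alpha(q)$.
For $z>0$ it holds because strictly positive models with $2D_\alpha<z^2$ are dense in $\{2D_\alpha\le z^2\}$.
The portmanteau theorem now gives \eqref{eq: goal}. \qed

\section{Proof of Theorem \ref{thm: wilks}}

We linearize $f$ at the true model and form a likelihood in one parameter $s$.
The parameter shifts the number of observations at risk, as in \citet{tg75}, and larger $s$ produces worse data.
Following the idea of pivotal events in percolation \citep{r81}, we write the failure probability as an integral over data sets that are one observation away from failure.
We then bound the contribution of each such data set by a Gaussian tail.

The probabilities in Theorem \ref{thm: wilks} are lower semicontinuous in $p$, so we may assume all $p_{ki}>0$.
Let $t^*=t(p)$, $w=-\nabla f(t^*)$ and $y=w^\top t^*>0$, and set $w_{kS}=0$.
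Given counts $M$, sort the observations of arm $k$ from worst to best.
If the $l$th has outcome $i$, put $c_{kl}=w_{ki}/(n_k-l+1)$.
Define
$$g_M(s)=\sum_{k,l}\log(1+sc_{kl})-sy,\qquad
r(M)=\sqrt{2\sup_{s\ge0}g_M(s)}-\sqrt{2\sup_{s\le0}g_M(s)},$$
with $g_M=-\infty$ where some $1+sc_{kl}\le0$.
By concavity, at most one of the two roots is nonzero.
Lowering an observation to a worse outcome decreases no $c_{kl}$, by \eqref{eq: tangent}, and so does not decrease $r$.
If every $c_{kl}$ is zero then $r(M)=-\infty$.

\subsection{Gaussian vs likelihood}

The next lemma uses the monotone density ratio argument of \citet{zs13}.

\begin{lemma}[Mass of the likelihood below zero]
\label{lem: flat}
If $r(M)\ge z$, and $\chi\ge0$ is nondecreasing on $\{g_M>-\infty\}$, then
$$\int_{-\infty}^0e^{g_M(s)}\chi(s)\,ds\le\tail(z)\int_{-\infty}^\infty e^{g_M(s)}\chi(s)\,ds.$$
\end{lemma}

\begin{proof}
Let $\hat s$ maximize $g_M$ and put $\psi=g_M(\hat s)-g_M$.
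Then $x(s)=\sgn(s-\hat s)\sqrt{2\psi(s)}$ is a smooth increasing map onto $\Real$, and $x(0)=-r(M)\le-z$.
We have $x^3x''=2\psi\psi''-(\psi')^2$.
The right side vanishes at $\hat s$ and has derivative $2\psi\psi'''\le0$, so $x$ is concave.
In the variable $x$, the integrand is therefore $e^{-x^2/2}$ times a nondecreasing function, namely a multiple of $\chi\,ds/dx$.
Such a measure gives $(-\infty,-z]$ at most the fraction $\tail(z)$ of its mass.
\end{proof}

\subsection{Likelihood vs sampling}

\begin{lemma}[Pivotal data sets]
\label{lem: pivot}
Let $R$ be the set of count arrays $N'$ such that $r(M)\ge z$ for all $M\in\Nc(N')$.
Then $\Prob(N\in R)\le\tail(z)$.
\end{lemma}

\begin{proof}
The monotonicity of $r$ has two consequences.
First, $R$ is closed under lowering an observation.
Second, if lowering one observation takes $M$ into $R$, then $r(M)\ge z$.

We generate counts by a Markov chain in continuous time.
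Lay intervals of lengths $t^*_{ki}$ end to end, in lexicographic order.
At a time $\tau$ in interval $(k,i)$, let $w(\tau)=w_{ki}$, and let $Y$ be the number of observations of arm $k$ that have no outcome yet.
At rate
$$\lambda_s(\tau,Y)=\Ind\{Y>0\}\max\{Y+sw(\tau),0\},$$
one of them receives outcome $i$.
Those left after the last interval of arm $k$ receive outcome $S$.
A path $\omega$ is the set of jump times, and $N(\omega)$ denotes its counts.
Let $\beta(s)$ be the probability that $N(\omega)\in R$.
For $s=0$ the counts are multinomial, so $\beta(0)=\Prob(N\in R)$.
For very negative $s$, jumps occur only where $w(\tau)=0$, so $r=-\infty$ and $\beta(s)=0$.

Given $\omega$ and a time $\tau$ with $Y>0$, build a random path $\omega^\tau$ as follows.
Insert a jump at $\tau$.
Then scan the later jumps of the same arm in order, and stop once one has been deleted.
A jump at time $\tau'$, just before which $\omega$ has $Y$ unassigned observations, is deleted with probability
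\begin{equation}
\label{eq: delete}
1-\frac{\lambda_s(\tau',Y-1)}{\lambda_s(\tau',Y)}=
\begin{cases}\min\{1,\ 1/(Y+sw(\tau'))\},&Y\ge2,\\ 1,&Y=1.\end{cases}
\end{equation}
Until the deletion, $\omega^\tau$ has $Y-1$ unassigned observations and jumps at rate $\lambda_s(\cdot,Y-1)$.
Afterwards the two paths have the same $Y$.
Hence $\omega^\tau$ follows the chain with a jump forced at $\tau$.
Its counts are those of $\omega$ with one observation moved to the outcome of time $\tau$.
That observation is the deleted one, or one with outcome $S$ if nothing was deleted.
In either case it is lowered or left unchanged.

The chain has finitely many states, and its generator is piecewise constant in time and continuous and piecewise linear in $s$.
So $\beta$ is locally Lipschitz, and Duhamel's formula gives, for all but finitely many $s$,
$$\beta'(s)=\Exp_s\int\partial_s\lambda_s(\tau,Y_\tau)\,\big[\Ind_R(N(\omega^\tau))-\Ind_R(N(\omega))\big]\,d\tau
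=\int\rho_s(\omega)\,\kappa_s(\omega)\,d\omega.$$
Here $\rho_s$ is the density of the path, and
$$\kappa_s(\omega)=\Ind\{N(\omega)\notin R\}\int\partial_s\lambda_s(\tau,Y_\tau)\ \Prob_s\big(N(\omega^\tau)\in R\mid\omega\big)\,d\tau.$$
Note that $\kappa_s(\omega)=0$ unless $r(N(\omega))\ge z$.

Fix $\omega$ and let $M=N(\omega)$.
At its jumps, the ratios $\lambda_s/\lambda_0$ are the numbers $\max\{1+sc_{kl},0\}$.
So $\rho_s(\omega)=0$ where $g_M=-\infty$, and elsewhere
$$\rho_s(\omega)\kappa_s(\omega)=e^{g_M(s)}\chi(s),\qquad
\chi(s)=\rho_0(\omega)\,\kappa_s(\omega)\exp\Big(sy-\int(\lambda_s-\lambda_0)\,d\tau\Big).$$
We claim that $\chi$ is nondecreasing.
The exponential factor is, because $\partial_s\lambda_s\le w(\tau)$ and $\int w(\tau)\,d\tau=y$.
In $\kappa_s$, the factor $\partial_s\lambda_s$ is nonnegative and nondecreasing.
As $s$ grows, the probabilities \eqref{eq: delete} do not increase, so the deletion occurs stochastically later.
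A later deletion removes a better observation and leaves lower counts, so $\Prob_s(N(\omega^\tau)\in R\mid\omega)$ is also nondecreasing.

We may therefore apply Lemma \ref{lem: flat} to each $\omega$ and integrate:
$$\beta(0)=\int_{-\infty}^0\beta'(s)\,ds\le\tail(z)\int_{-\infty}^\infty\beta'(s)\,ds\le\tail(z).\qedhere$$
\end{proof}

\subsection{Quantiles vs likelihood}

By Lemma \ref{lem: pivot}, it suffices to show that $r(M)<z$ implies $\Pi_{M+e^+}(z)\ge f(p)$ and, for $z\ge0$, $Q_{M+e^+}(z)\ge f(p)$.
We use Lemma \ref{lem: beta} with $\alpha=M+e^+$.
The observations counted by $b_j$ have coefficients $c_{kl}=w_j/u$ for $u=a_j,\dots,a_j+b_j-1$.

For integer $b$, a ${\rm Beta}(a,b)$ variable has $\Exp B^s=\prod_{u=a}^{a+b-1}(1+s/u)^{-1}$.
So under $P\sim\Dir(\alpha)$, the variable $T=w^\top t(P)$ has Laplace exponent $\sum_{k,l}\log(1+sc_{kl})$.
By \eqref{eq: tangent} and Lemma \ref{lem: gamma}, or trivially if $T=0$,
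$$\Prob(f(P)\ge f(p))\ge\Prob(T\le y)\ge\tail(r(M))>\tail(z).$$
Hence $\Pi_\alpha(z)\ge f(p)$, which proves \eqref{eq: credible}.

Now let $z\ge0$ and take $G$ from \eqref{eq: G}.
If $G'(0)\le y$, then \eqref{eq: tangent} gives $Q_\alpha(z)\ge f(t(0))\ge f(p)$.
Otherwise $G'(s)=y$ for some $s>0$, since $G'\to0$ at infinity, and then $f(t(s))\ge f(p)$.
The integrands in \eqref{eq: G} are nonincreasing in $u$, so
$$0<D_\alpha(t(s))=G(s)-sy\le g_M(s).$$
It follows that $r(M)>0$ and $2D_\alpha(t(s))\le r(M)^2<z^2$.
Hence $Q_\alpha(z)\ge f(p)$, which proves \eqref{eq: wilks}. \qed

\section{Proof of Theorem \ref{thm: mdp}}

We start at the true model and reveal the counts one at a time.
After each count, we replace one true conditional probability by an optimistic estimate.
Since we always reveal the outcome that is currently worst, a single extra observation per row is a success at every step.

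\subsection{One binomial count}

\begin{lemma}[Binomial optimism]
\label{lem: binom}
Let $\phi$ be a ratio of affine functions whose denominator is positive on $[0,1]$.
Let $\theta_0\in(0,1)$ satisfy $\phi'(\theta_0)\ge0$, and let $X\sim{\rm Binomial}(n,\theta_0)$.
There is an estimate $\theta=\theta(X)\in(0,1]$ such that, with $d$ as in \eqref{eq: chain},
$$\Exp\exp\{d_{X+1,\,n-X}(\theta)+\phi(\theta_0)-\phi(\theta)\}\le1.$$
\end{lemma}

\begin{proof}
Let $B$ be the denominator and put $w=\theta_0^2\phi'(\theta_0)\ge0$.
Write $x=1/\theta-1$ and $x_0=1/\theta_0-1$.
Since $B(0)>0$, the ratio $B(\theta)/\theta$ is decreasing.
Therefore
\begin{equation}
\label{eq: odds}
\phi(\theta)-\phi(\theta_0)=\phi'(\theta_0)(\theta-\theta_0)\frac{B(\theta_0)}{B(\theta)}
\ge\phi'(\theta_0)(\theta-\theta_0)\frac{\theta_0}{\theta}=w(x_0-x).
\end{equation}

Let $a=X+1$ and $b=n-X$, and define
$$L(w)=\sum_{j=0}^b\frac{b(b-1)\cdots(b-j+1)}{a(a+1)\cdots(a+j-1)}\,\frac{w^j}{j!}.$$
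The coefficient of $w^j/j!$ equals $\binom n{X+j}/\binom nX$, whose mean is $x_0^j\,\Prob(X\ge j)$.
So $\Exp L(w)\le e^{wx_0}$.
We choose $\theta$ to attain $\Lambda(w)=\min_\theta\{d_{a,b}(\theta)+wx\}$.
By \eqref{eq: odds}, it remains to show that $\Lambda\le\log L$ on $[0,\infty)$.

Both functions vanish if $b=0$ or $w=0$.
For $b\ge1$, the minimizing $x$ is the unique positive root of
$$wx(1+x)+ax-b=0,$$
and $\Lambda'(w)=x$.
Comparing coefficients shows that $wL''+(a+w)L'=bL$.
So $\xi=L'/L>0$ satisfies
$$w\xi(1+\xi)+a\xi-b=-w\xi'.$$
The polynomial $L$ is a multiple of the Laguerre polynomial $L_b^{(a-1)}(-w)$, so all its zeros are real and negative \citep{s75}.
Hence $\xi'\le0$, and the last two displays give $\xi\ge x$.
Integrating from $0$ to $w$ gives $\log L\ge\Lambda$.
\end{proof}

\subsection{All the counts}

The expectation in Theorem \ref{thm: mdp} is continuous in $p$, so we may assume all $p_{ki}>0$.
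Set $q=p$ and treat the rows in turn.
For row $k$ we keep a set $I$ of unrevealed outcomes, which at first contains all of them.
Throughout, $q_k$ gives $I$ positive mass and has the same conditional distribution on $I$ as $p_k$.

While $|I|\ge2$, choose $i\in I$ to minimize $\partial F/\partial q_{ki}$ at the current model, computed from the form $q_k^\top A/q_k^\top B$.
Let $\phi(\theta)$ be the value of $F$ when a fraction $\theta$ of the mass on $I$ is spread over $I\setminus\{i\}$ in the true proportions, and the rest is placed on $i$.
The current model corresponds to $\theta_0=p_k(I\setminus\{i\})/p_k(I)$.
The function $\phi$ has the form required in Lemma \ref{lem: binom}, and $\phi'(\theta_0)\ge0$ by the choice of $i$.
Both $i$ and $\phi$ are determined by the counts revealed so far.
Given those counts,
$$X=N_k(I\setminus\{i\})\sim{\rm Binomial}(N_k(I),\theta_0).$$
Reveal $N_{ki}$, update $q$ using the estimate $\theta(X)$ from Lemma \ref{lem: binom}, and remove $i$ from $I$.

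When one outcome remains in row $k$, place the extra observation of that row on it.
This defines $e\in\Ec$.
That outcome lay in $I\setminus\{i\}$ at every step, so $X+1$ and $N_{ki}$ are exactly the weights that $N+e$ gives to $I\setminus\{i\}$ and to $i$.
By the chain rule \eqref{eq: chain}, the terms $d_{X+1,N_{ki}}(\theta)$ from all $m(S-1)$ steps add up to $D_{N+e}(q)$ for the final model $q$.
The terms $\phi(\theta_0)-\phi(\theta)$ add up to $F(p)-F(q)$.
Applying Lemma \ref{lem: binom} conditionally at each step,
$$\Exp\exp\{D_{N+e}(q)+F(p)-F(q)\}\le1.$$
Since $F^\sharp(N)\ge F(q)-D_{N+e}(q)$, the theorem follows. \qed

\end{document}
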